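# Safe Output Regulation of Strict-Feedback Linear Systems with Unknown Input Delay: A Sharp Condition on Pole and Gain Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies output regulation under a one-sided safety constraint for linear strict-feedback plants whose coefficients, exosystem and input delay $D$ are unknown. The plant order and a bound on the exosystem order are known, and the input is unconstrained. Only the tracking error is measured, continuously and without noise. We construct one controller that, for every such plant and every initial state, identifies the delay and the transfer function at time $D+\epsilon$, regulates the error to zero, and ensures safety from time $2D+2\epsilon$, where $\epsilon>0$ is arbitrary.

Earlier safety requires prior knowledge. Suppose that the nonreal poles satisfy $\operatorname{Re}\lambda\le w(|\lambda|)$ for a known nonnegative nondecreasing $w$, and that a normalized input gain lies in a known set $\mathcal K$. For plants of order at least two, with sinusoidal references allowed, safety can be guaranteed from a time before $2D$ if and only if $\int_1^\infty w(\rho)\rho^{-2}\,\mathrm d\rho<\infty$ and $\mathcal K$ has one sign and is bounded away from zero. The same conditions are necessary and sufficient for keeping safe every trajectory that is safe on $[0,D]$ and has a prescribed margin at time $D$. They remain necessary when the state is measured and the delay is known. A vehicle platooning example illustrates the design.

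## I. Introduction

### A. Output regulation

The output regulation problem asks for tracking and disturbance rejection when the external signals come from an exosystem. Its linear theory rests on the internal model principle [2]. Recent designs replace the model by data. For example, [3] treats discrete-time plants from input-output records.

### B. Delay compensation

A known input delay can be compensated by predictor feedback [4], [5]. For an unknown delay, much depends on whether the actuator state $u(x,t)=U(t-D+Dx)$, $x\in[0,1]$, is measured. The delay-adaptive result in [6] is global with this measurement and local without it. The recent work [7] stabilizes discrete-time plants from noisy input-output data when the delay lies in a known interval. It does not impose safety constraints.

### C. Safety-critical control under uncertainty

Control barrier functions [8] and nonovershooting designs [9] enforce output constraints, and predictors extend them to known delays [10]. An unknown delay in a known interval is treated for otherwise known plants in [11], [12]. In [13], a positive input term dominates the identification error over a bounded parameter set. Limits of safe adaptation are considered in [14].

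The closest result is due to Zhao, Wang and Lan [1], who obtain safe output regulation with an unknown plant, disturbance model and delay. Their output-feedback theorem [1, Theorem 2] requires:

- a measured actuator state;
- known bounds on the delay, the parameters and the initial states;
- known input and disturbance matrices, and companion forms;
- simple, suitably separated eigenvalues and a data matrix of full rank.

They leave the unmeasured actuator state to future work, and expect an observer-based treatment to give only a local result. They do not ask how much prior knowledge safety requires.

### D. Identification from data and positive responses

We take from [1] the idea of learning the free motion during the initial delay interval. Our regressions use integrals of the data, as in algebraic delay identification [15], [16] and batch least squares [17].

The main difficulty is that the input on $[0,D]$ fixes the output on $[D,2D]$ before any response to the input has been seen. One input must therefore move every admissible plant in the safe direction. Positivity of responses is a classical subject for individual transfer functions; see [18] and its references. We need it uniformly over an unbounded family.

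The resulting integral condition is the nonquasianalyticity condition familiar from Fourier analysis [19] and abstract Cauchy problems [20], [21]. We adapt two classical tools, infinite convolutions as in [19] and Carleman's differential inequality [22], and prove what we need of both.

### E. Main contributions

All results assume exact measurements, an unconstrained input, a one-sided constraint compatible with regulation, a known plant order and a known bound on the exosystem order.

1. Theorem 1 gives global safe regulation from the tracking error alone, which settles the unmeasured-actuator problem of [1]. Identification, regulation and safety after $2D+2\epsilon$ need none of the four hypotheses listed above, and do not need the control direction.

2. The earlier safety guarantees of [1] are extended from compact uncertainty sets to unbounded classes. It suffices to know the control direction, a lower bound on a normalized gain, and an envelope for the nonreal poles that satisfies an integral condition. For $D\le\overline D$, the recovery time improves from $\overline D+\bar t_0$ to $D+\bar t_0$, where $\bar t_0>0$ is arbitrary. If zero error is always safe, the error vanishes in finite time.

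3. Theorem 2 shows that these conditions are necessary among classes described by a pole envelope and a gain set, provided the plant order is at least two and sinusoidal references are allowed. The infimum of guaranteed recovery times is then exactly $D$ if the conditions hold and exactly $2D$ if they fail. We know of no earlier characterization of this kind.

### F. Organization

Sec. II states the problem. Sec. III gives the controller and its guarantees, and Sec. IV proves the converse results. Sec. V treats a vehicle example, and Sec. VI concludes. The lemmas are proved in the Appendix.

### G. Notation

- $\mathbb R^+=[0,\infty)$, $\mathbb N=\{0,1,\dots\}$ and $x^\pm=\max\{\pm x,0\}$.
- $(f*g)(t)=\int_0^tf(t-\tau)g(\tau)\,\mathrm d\tau$, $Jf=1*f$ and $\partial=\mathrm d/\mathrm dt$. We write $\exp$ for the function $t\mapsto\mathrm e^t$.
- For a monic polynomial $p(s)=\sum_{k=0}^np_ks^k$, we set $\|p\|=\max_k|p_k|$. The impulse response of $1/p(s)$ is $g_p$.
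- For $\lambda=\alpha+\mathrm i\omega$ with $\omega>0$, the impulse response of $1/((s-\lambda)(s-\bar\lambda))$ is $g_\lambda(t)=\mathrm e^{\alpha t}\sin(\omega t)/\omega$.

## II. Problem Formulation

### A. Considered plant

As in [1], the plant and the exosystem are

$$
\dot X(t)=AX(t)+BU(t-D)+\bar GV(t),\qquad \dot V(t)=SV(t),\tag{1}
$$

with $X\in\mathbb R^n$, $V\in\mathbb R^{n_v}$, $U(t)=0$ for $t<0$, and

$$
A=\begin{pmatrix}a_{1,1}&1&&\\ \vdots&\ddots&\ddots&\\ \vdots&&\ddots&1\\ a_{n,1}&\cdots&\cdots&a_{n,n}\end{pmatrix},\qquad B=\begin{pmatrix}0\\ \vdots\\0\\ b\end{pmatrix}.\tag{2}
$$

The tracking error is $e=CX-r$, where $C=(1,0,\dots,0)$ and $r=\bar P_rV$.

The order $n$ and an integer $N\ge n+n_v$ are known. The matrices $A,\bar G,S,\bar P_r$, the gain $b\ne0$, the delay $D>0$ and the initial data are unknown and arbitrary.

Let $p(s)=\det(sI-A)$. Since $CA^kB=0$ for $k<n-1$ and $CA^{n-1}B=b$, we have $C(sI-A)^{-1}B=b/p(s)$. Hence

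$$
e(t)=e_0(t)+y(t-D),\qquad y=b\,g_p*U,\tag{3}
$$

where $y=0$ at negative times and $e_0$ is the error under zero input. This *free response* belongs to the set $\mathcal E_N$ of real functions that solve a monic homogeneous linear differential equation of order $N$ with constant coefficients. Such functions are analytic.

Differentiation and the Cayley–Hamilton theorem give

$$
\operatorname{col}(e,\dots,e^{(n-1)})=T_zX+T_vV,\qquad p(\partial)e(t)=bU(t-D)+G_0V(t),\tag{4}
$$

with constant $T_z,T_v,G_0$. The matrix $T_z=\operatorname{col}(C,CA,\dots,CA^{n-1})$ is unit lower triangular.

**Definition 1.** Let $w:\mathbb R^+\to\mathbb R^+$ be nondecreasing, and let $\mathcal K\subset\mathbb R\setminus\{0\}$ be nonempty. The class $\Sigma(w,\mathcal K)$ consists of the plants (1), (2) for which

$$
\operatorname{Re}\lambda\le w(|\lambda|)\ \text{ for every nonreal root $\lambda$ of $p$},\qquad b/\|p\|\in\mathcal K.
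$$

The class does not bound the real poles, the frequencies, the delay, the disturbances or the initial data. Our two conditions on it are

$$
\int_1^\infty\frac{w(\rho)}{\rho^2}\,\mathrm d\rho<\infty,\tag{C1}
$$

$$
\inf\mathcal K>0\quad\text{or}\quad\sup\mathcal K<0.\tag{C2}
$$

Condition (C1) holds for constants and for $w(\rho)=\rho/\log^2(\mathrm e^2+\rho)$. It fails for $\rho/\log(\mathrm e+\rho)$, and for $\zeta\rho$ with any $\zeta>0$.

### B. Control objective

We require $e(t)\to0$, and we call the system *safe at time $t$* if

$$
e(t)\ge\ell(t).\tag{5}
$$

**Assumption 1.** The known function $\ell$ is continuous and bounded, and $\limsup_{t\to\infty}\ell(t)\le0$.

The last requirement is needed for (5) to be compatible with regulation. Upper constraints reduce to (5) by changing the signs of $X,V,U$. This covers the constraints $h(e,t)\ge0$ of [1, Assumption 4]. Under that assumption, $h(\cdot,t)$ is strictly monotone and has a zero that is continuous in $t$ and tends to $0$.

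**Definition 2.** A *controller* is a deterministic map from continuous measured signals to locally integrable inputs, such that the input on $[0,t]$ depends only on the measurements on $[0,t]$. An *error-feedback controller* measures only $e$. A *full-information controller* measures $X,V$ and is given $D,S,\bar G,\bar P_r$, but not $A,b$.

A full-information controller can compute the actuator state from its own past input.

Every controller produces a unique closed-loop solution on $\mathbb R^+$. Indeed, the input on $[0,kD]$ determines the state on $[0,(k+1)D]$, which determines the input on $[0,(k+1)D]$.

## III. Control Design Using Error Data

In this section (C1) and (C2) hold. After replacing $(U,b)$ by $(-U,-b)$ if necessary, we have $\underline\kappa:=\inf\mathcal K>0$.

The user chooses positive numbers $\epsilon,\delta,\overline D$ and a recovery allowance $\bar t:(0,\infty)\to(0,\infty)$ with

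$$
\inf_{d>0}\bar t(d)>0,\qquad \lim_{d\to\infty}\bar t(d)=\infty.\tag{6}
$$

The growth in (6) may be arbitrarily slow, and we do not assume $D\le\overline D$.

The controller first applies a probing input that moves all plants of the class in the safe direction. It identifies the plant from the response and then passes to a regulating trajectory.

### A. Safe probing input

The first lemma is the main step of the construction.

**Lemma 1.** Under (C1), there is a continuous function $\psi$ on $\mathbb R^+$, positive on $(0,\infty)$, such that $g_\lambda*\psi\ge0$ on $\mathbb R^+$ for every $\lambda$ with $\operatorname{Im}\lambda>0$ and $\operatorname{Re}\lambda\le w(|\lambda|)$. For constant $w$ one can take $\psi(t)=\mathrm e^{wt}$.

*Proof.* See Appendix A. ∎

Let $\Psi$ be the convolution of $\lceil n/2\rceil$ copies of $\psi$, let $q_n(t)=t^n/n!$, and define

$$
U_0=\exp*\Psi,\qquad \phi=\underline\kappa\,q_n*\Psi.\tag{7}
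$$

Both functions are continuous and increasing, vanish at $0$, and are positive on $(0,\infty)$. They can be computed offline.

**Lemma 2.** Every plant in $\Sigma(w,\mathcal K)$ satisfies $b\,g_p*U_0\ge\phi$ on $\mathbb R^+$.

*Proof.* See Appendix B. ∎

The amplitude of the probe is chosen from the free response. Put $h_0=e_0-\ell$. Let $\mathcal Q$ be the set of pairs $(d,s)$, with $d>0$ and $s\ge0$, that satisfy at least one of the following:

- (a) $h_0\ge0$ on $[0,d]$ and $h_0(d)\ge\delta$;
- (b) $h_0(d)\ge\delta$ and $d\le\overline D$;
- (c) $s\ge\bar t(d)$.

Thus $(d,s)\in\mathcal Q$ means that safety is required at time $d+s$ if the delay equals $d$. The largest correction that may be needed $s$ time units after the input arrives is

$$
R(s)=\sup\{h_0^-(d+s):(d,s)\in\mathcal Q\},\qquad\sup\emptyset:=0.
$$

Define

$$
M_0=1+\sup_{0<s\le2}\frac{R(s)}{\phi(s)},\qquad M_k=\sup_{0\le s\le k+2}\frac{R(s)}{\phi(1)}\quad(k\ge1),
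$$

$$
U_{\rm pr}(t)=\sum_{0\le k\le t}M_k\,U_0(t-k).\tag{8}
$$

**Lemma 3.** For every continuous $e_0$, all $M_k$ are finite. The probe $U_{\rm pr}$ is continuous, vanishes at $0$, and is positive on $(0,\infty)$. For every plant in $\Sigma(w,\mathcal K)$,

$$
y_{\rm pr}:=b\,g_p*U_{\rm pr}\ge R\ge0\quad\text{on }\mathbb R^+.\tag{9}
$$

*Proof.* See Appendix C. ∎

### B. Identification of the free response, the delay and the plant

For $t>0$, consider the least-squares residual

$$
E(t)=\min_{c,c'}\int_0^t\Big(e(\tau)-\sum_{k=1}^Nc_k(J^ke)(\tau)-\sum_{k=0}^{N-1}c_k'\tau^k\Big)^2\mathrm d\tau .\tag{10}
$$

Integrating or differentiating $N$ times shows that $E(t)=0$ exactly when $e$ agrees on $[0,t]$ with a function in $\mathcal E_N$. In that case, take any minimizer and let $\hat e_0$ be the solution on $\mathbb R^+$ of the Volterra equation

$$
\hat e_0(\tau)=\sum_{k=1}^Nc_k(J^k\hat e_0)(\tau)+\sum_{k=0}^{N-1}c_k'\tau^k .
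$$

Then $\hat e_0\in\mathcal E_N$, and $\hat e_0=e$ on $[0,t]$. By analyticity, $\hat e_0$ depends neither on the minimizer nor on $t$. No rank condition is involved.

Set

$$
\hat D=\sup\{t>0:E(t)=0\},\qquad t_f=\hat D+\epsilon.\tag{11}
$$

Since $E$ is nondecreasing, the data on $[0,t]$ determine $\min\{t,\hat D\}$. If $\hat D>0$, they also determine $\hat e_0$ for every $t>0$. It is therefore causal to apply, on $[0,t_f]$, the probe (8) computed from $\hat e_0$.

At time $t_f$, form $\hat y(s)=e(\hat D+s)-\hat e_0(\hat D+s)$ for $s\in[0,\epsilon]$, and solve

$$
\min_{\hat b,\hat p_0,\dots,\hat p_{n-1}}\int_0^\epsilon\Big(\hat y+\sum_{k=1}^n\hat p_{n-k}J^k\hat y-\hat b\,J^nU\Big)^2\mathrm ds.\tag{12}
$$

**Lemma 4.** Apply this procedure to any plant (1), (2), whether or not it belongs to $\Sigma(w,\mathcal K)$, with any initial data. Then $\hat e_0=e_0$ and $\hat D=D$, and the unique minimizer of (12) is $(b,p_0,\dots,p_{n-1})$.

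*Proof.* See Appendix D. ∎

We omit the hats from now on.

### C. Data-driven safe control

Fix a smooth probability density $\eta$ with support in $(0,1)$, and put

$$
\bar\ell(t)=\sup_{\tau\ge t^+}\ell^+(\tau),\qquad m(t)=\int_0^1\bar\ell(t-\tau)\eta(\tau)\,\mathrm d\tau.\tag{13}
$$

The function $\bar\ell$ is nonincreasing and tends to zero. Hence $m$ is smooth and

$$
m\ge\ell,\qquad |m^{(k)}(t)|\le\|\eta^{(k)}\|_{L^1}\,\bar\ell(t-1)\to0\quad(k\in\mathbb N).\tag{14}
$$

If $\ell\le0$, then $m\equiv0$.

Let $\chi(s)=\int_{-\infty}^{(s-t_f)/\epsilon}\eta$. This function equals $0$ for $s\le t_f$ and $1$ for $s\ge t_f+\epsilon$. At time $t_f$ the controller can compute

$$
y^*(s)=(1-\chi(s))\,y_{\rm pr}(s)+\chi(s)\big(m(D+s)-e_0(D+s)\big),\tag{15}
$$

$$
U^*=b^{-1}p(\partial)y^*,\qquad e^*(t)=e_0(t)+y^*(t-D),\tag{16}
$$

with $y^*=0$ at negative times.

We stabilize this trajectory by the classical observer-based predictor [4], [5]. Let $A_p$ be the companion matrix of $p$ of the form (2). Choose $K,L$ by a fixed pole-placement rule so that $A_p-BK$ and $A_p-LC$ are Hurwitz. Set $\hat\xi=0$ and $\tilde U=0$ for $t\le t_f$, and afterwards

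$$
\begin{aligned}
\dot{\hat\xi}(t)&=A_p\hat\xi(t)+B\tilde U(t-D)+L\big(e(t)-e^*(t)-C\hat\xi(t)\big),\\
\tilde U(t)&=-KP(t),\qquad P(t)=\mathrm e^{A_pD}\hat\xi(t)+\int_{t-D}^t\mathrm e^{A_p(t-\tau)}B\tilde U(\tau)\,\mathrm d\tau .
\end{aligned}\tag{17}
$$

These linear equations have a unique solution for each continuous $e$. The controller is

$$
U(t)=\begin{cases}U_{\rm pr}(t),&0\le t\le t_f,\\ U^*(t)+\tilde U(t),&t>t_f.\end{cases}\tag{18}
$$

To define (18) on all continuous signals, we set $U=0$ once the procedure fails, that is, if $\hat D=0$, if (12) is singular, or if $\hat b=0$. By Lemma 4, this never happens in closed loop.

### D. Result with the error-feedback controller

**Theorem 1.** Let Assumption 1, (C1), (C2) and (6) hold. For every plant (1), (2) with $n+n_v\le N$ and all initial data, the closed loop with the error-feedback controller (18) has the following properties.

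1) There is a unique solution on $\mathbb R^+$, and $U$ is continuous.

2) The delay $D$, the gain $b$, the polynomial $p$ and the free response $e_0$ are known exactly at $t_f=D+\epsilon$.

3) For $t\ge2D+2\epsilon$, we have $e(t)=m(t)$. Thus $e(t)\to0$, and $e(t)=0$ from that time on if $\ell\le0$. If $V$ is bounded, then $X$ and $U$ are bounded.

4) The system is safe for $t\ge2D+2\epsilon$. If the plant belongs to $\Sigma(w,\mathcal K)$, then in addition:

   a) If it is safe on $[0,D]$ and $e(D)\ge\ell(D)+\delta$, it is safe for all $t\ge0$.

   b) If $e(D)\ge\ell(D)+\delta$ and $D\le\overline D$, it is safe for all $t\ge D$.

   c) In all cases, it is safe for all $t\ge D+\bar t(D)$.

   d) It is safe at every time at which the free response is safe.

*Proof.* 1) The controller is causal, so a unique solution exists by the argument after Definition 2. We now determine this solution.

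By Lemma 4, the quantities used in (15)–(17) are the true ones. The function $y^*$ is of class $C^n$ on $\mathbb R^+$ and equals $y_{\rm pr}$ on $[0,t_f]$. Hence $U^*$ is continuous and equals $U_{\rm pr}$ on $[0,t_f]$.

The derivatives of $y^*$ of orders $0,\dots,n-1$ vanish at $0$, so $b\,g_p*U^*=y^*$. By (3), the input $U^*$ produces the error $e^*$. For this error, (17) gives $\hat\xi=0$ and $\tilde U=0$. By uniqueness, the closed-loop solution satisfies $U=U^*$ and $e=e^*$.

2) This is Lemma 4.

3) For $s\ge t_f+\epsilon=D+2\epsilon$, (15) and (16) give $e(D+s)=m(D+s)$. The convergence follows from (14).

If $V$ is bounded, then (4) and (14) bound $X(t)$ and $U(t-D)$ for $t\ge2D+2\epsilon$. Both are continuous, so they are also bounded on the preceding compact interval.

4) Since $m\ge\ell$, equations (15) and (16) give

$$
e(D+s)-\ell(D+s)\ge(1-\chi(s))\big(h_0(D+s)+y_{\rm pr}(s)\big),\qquad s\ge0.\tag{19}
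$$

The right side vanishes for $s\ge D+2\epsilon$, which proves the first claim.

Now let the plant belong to $\Sigma(w,\mathcal K)$. If $(D,s)\in\mathcal Q$, then (9) gives $y_{\rm pr}(s)\ge h_0^-(D+s)$, and (19) shows that the system is safe at time $D+s$. Recall also that $e=e_0$ on $[0,D]$.

a) Condition (a) holds with $d=D$, so $(D,s)\in\mathcal Q$ for all $s\ge0$.

b) The same argument applies with condition (b).

c) Condition (c) gives $(D,s)\in\mathcal Q$ for all $s\ge\bar t(D)$.

d) This follows from (19) and $y_{\rm pr}\ge0$. ∎

**Remark 1 (the setting of [1]).** Under the hypotheses of either theorem of [1], choose the design data as follows.

- Take for $w$ a constant bound on the spectral radius of $A$.
- Take $\underline\kappa=\underline b/\max\|p\|$ and $\mathcal K=[\underline\kappa,\infty)$, where $\underline b$ is the known lower bound on $b$ and the maximum is over the parameter set.
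- Take $\bar t(d)=\bar t_0+(d-\overline D)^+$, where $\overline D$ is the known delay bound and $\bar t_0>0$ is the prescribed recovery time.
- In cases a) and b) of [1], Assumption 8 of that paper makes $e(D)-\ell(D)$ positive over a compact uncertainty set. Take its minimum as $\delta$.

Theorem 1 then gives the regulation and safety conclusions of [1], with $D+\bar t_0$ in place of $\overline D+\bar t_0$. The identification of $A$ and the disturbance model in [1] uses only data that precede the arrival of the input, so it can be run unchanged alongside (18).

A measured actuator state can reveal the delay before time $D$. Error feedback cannot, by (3).

**Remark 2 (role of the feedback).** Suppose that the plant state is displaced after $t_f$, and let $\xi$ collect $e-e^*$ and its first $n-1$ derivatives. Then $\xi-\hat\xi$ evolves with the matrix $A_p-LC$, and

$$
\dot P=(A_p-BK)P+\mathrm e^{A_pD}LC(\xi-\hat\xi).
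$$

Hence the displacement decays exponentially. Property 4) is not claimed for such perturbed motions.

## IV. Necessity of the Prior Knowledge

### A. Necessity of the pole and gain conditions

Lemma 1 has a strong converse. Condition (C1) is needed even if the input may change sign and positivity is required only on a short interval.

**Lemma 5.** Let $w:\mathbb R^+\to\mathbb R^+$ be nondecreasing and let $0<s_0<s_1$. Let $v\in L^1(0,s_1)$ be real and not almost everywhere zero on $(0,s_0)$. Suppose that $g_\lambda*v\ge0$ on $[s_0,s_1]$ for every $\lambda$ with $\operatorname{Im}\lambda>0$ and $\operatorname{Re}\lambda\le w(|\lambda|)$. Then (C1) holds.

*Proof.* See Appendix E. ∎

**Theorem 2.** Let $n\ge2$ and $N\ge n+2$, and let Assumption 1 hold. For any $w,\mathcal K$ as in Definition 1, the following are equivalent.

1) Conditions (C1) and (C2) hold.

2) For all $\epsilon,\delta,\overline D>0$ and every $\bar t$ satisfying (6), some error-feedback controller has all the properties listed in Theorem 1.

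3) For some $D>0$ and $\delta>0$, some full-information controller has Property 4a) for all plants in $\Sigma(w,\mathcal K)$ with delay $D$ and all initial data.

4) For some $D>0$ and $T\in[0,2D)$, some full-information controller ensures safety on $[T,\infty)$ for all plants in $\Sigma(w,\mathcal K)$ with delay $D$ and all initial data.

*Proof.* Theorem 1 gives 1) ⇒ 2). A full-information controller can compute $e$, so 2) ⇒ 3). For 2) ⇒ 4), take $\bar t(d)=(1+d)/4$, $D=1$ and $T=3/2$.

Assume 3) or 4). Put $T=0$ in the first case and $\delta=1$ in the second. Consider plants at rest with a sinusoidal reference:

$$
X(0)=0,\quad\bar G=0,\quad r(t)=-M\cos\frac{\pi t}{3D},\quad M=4(1+\delta+\sup|\ell|).
$$

Their free response is $e_0=-r$. It is at least $M/2$ on $[0,D]$ and at most $-M/4$ on $[7D/4,2D]$. Thus $h_0\ge\delta$ on the first interval and $h_0\le-1$ on the second.

For all these plants, $X=0$ on $[0,D]$. The controller therefore applies the same input $U\in L^1(0,D)$ to all of them. Put $s_0=\max\{3D/4,\,T-D\}<D$. In both cases safety holds on $[D+s_0,2D]$. By (3),

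$$
b\,(g_p*U)(s)\ge1\qquad(s_0\le s\le D)\tag{20}
$$

for every pair $(p,b)$ allowed by Definition 1, since each such pair is realized by a companion matrix.

First take $p(s)=s^n$, so that $\|p\|=1$. Then $\kappa\,(J^nU)(s_0)\ge1$ for all $\kappa\in\mathcal K$. This proves (C2).

Next let $v=\pm J^{n-2}U$, with the sign of the elements of $\mathcal K$. Since $(J^2v)(s_0)\ne0$, the function $v$ is not almost everywhere zero on $(0,s_0)$. For any $\lambda$ as in Lemma 5, take

$$
p(s)=s^{n-2}(s-\lambda)(s-\bar\lambda),\qquad b=\kappa\|p\|,\quad\kappa\in\mathcal K .
$$

Then (20) gives $g_\lambda*v\ge0$ on $[s_0,D]$, and Lemma 5 gives (C1). ∎

Let $T^*(D)$ be the infimum of the times $T\ge0$ for which one controller ensures safety on $[T,\infty)$ for all plants in $\Sigma(w,\mathcal K)$ with delay $D$ and all initial data.

**Corollary 1.** Under the hypotheses of Theorem 2, for error feedback and for full information alike,

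$$
T^*(D)=\begin{cases}D,&\text{if (C1) and (C2) hold},\\ 2D,&\text{otherwise}.\end{cases}
$$

*Proof.* The input does not affect $e(D)$, which can be unsafe. Hence $T^*(D)\ge D$. Under (C1) and (C2), Property 4c) with arbitrarily small $\bar t(D)$ gives equality.

Otherwise, Theorem 2 gives $T^*(D)\ge2D$. The controller (18) designed for the class $\Sigma(0,\{1\})$ makes every plant safe from time $2D+2\epsilon$, and $\epsilon$ is arbitrary. ∎

**Remark 3.** A lower bound on $b$ cannot replace the lower bound on $b/\|p\|$. For $n\ge2$, $b=1$ and $p(s)=s^{n-1}(s+a)$ with $a>0$, we have $|g_p*U|\le a^{-1}\max_{[0,D]}|J^{n-1}U|$ on $[0,D]$. This contradicts (20) for large $a$.

### B. Necessity of the margin and the delay restrictions

Theorem 1 uses a positive margin in 4a), a delay bound in 4b), and a growing allowance in 4c). None of these can be dropped.

**Theorem 3.** Let $n\ge2$, $N\ge n+2$ and $\ell\equiv0$, and let $w,\mathcal K$ be as in Definition 1. No error-feedback controller has any one of the following properties on $\Sigma(w,\mathcal K)$:

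1) Property 4a) with $e(D)\ge\delta$ replaced by $e(D)>0$;

2) Property 4b) with $\overline D=\infty$;

3) Property 4c) with a function $\bar t$ that does not tend to infinity.

Moreover, suppose that $\mathcal K$ has at least two elements and $0\le T\le2D$. Then no full-information controller achieves $e(T)=0$ for all plants in the class with delay $D$ and all initial data.

*Proof.* Fix $p,b,e_0$ and vary $D$. Let $U$ be the output of the controller when it is fed the signal $e_0$, and put $y=b\,g_p*U$. By causality, the closed-loop input equals $U$ on $[0,D]$. Hence

$$
e(D+s)=e_0(D+s)+y(s)\qquad(0\le s\le D),
$$

where the continuous function $y$ does not depend on $D$.

1) Take $p(s)=s^n$, $b\in\mathcal K$ and $e_0(t)=1-t$. Every $D\in[1/2,1)$ satisfies the hypothesis, so safety requires $y(s)\ge D+s-1$ on $[0,1/2]$. Letting $D\uparrow1$ gives $y(s)\ge s$. But $y=bJ^nU=o(s)$ as $s\downarrow0$, because $n\ge2$.

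2) Take $p(s)=s^{n-2}(s^2+1)$, $b\in\mathcal K$ and $e_0(t)=t\sin t$. This free response is produced by a sinusoidal disturbance, since $p(\partial)e_0=2\partial^{n-2}\cos t$. For $D=2\pi k+\pi/2$ with $k$ large, we have $e(D)=D\ge\delta$, whereas $e(D+\pi)=y(\pi)-D-\pi<0$.

3) Use the same plant, and choose $D_k\to\infty$ with $\bar t(D_k)\le s_0$ for a fixed $s_0$. There are $s_k\in[s_0,s_0+2\pi]$ with $\sin(D_k+s_k)=-1$. For large $k$, we get $e(D_k+s_k)=y(s_k)-D_k-s_k<0$.

For the last claim, take $p(s)=s^n$, $X(0)=0$, $\bar G=0$ and $r\equiv-1$. The input on $[0,D]$ does not depend on $b$. Thus $e(T)=1+bc$ with $c$ independent of $b$, and this cannot vanish for two values of $b$. ∎

## V. Application in Safe Vehicle Platooning

### A. Physical model

The vehicle model of [1, Sec. V], with mass $M_v>0$ and damping coefficient $f_1\ge0$, has $n=2$ and

$$
p(s)=s\Big(s+\frac{f_1}{M_v}\Big),\qquad b=\frac1{M_v},\qquad \frac b{\|p\|}=\frac1{\max\{M_v,f_1\}}.
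$$

The minimum-spacing constraint is (5) with $\ell\equiv0$. Both poles are real, so we may take $w\equiv0$. The only parameter knowledge needed is an upper bound $1/\underline\kappa$ on the numerical values of $M_v$ and $f_1$.

### B. Controller design

With $\psi\equiv1$, formula (7) becomes

$$
U_0(t)=\mathrm e^t-1,\qquad\phi(t)=\underline\kappa\,t^3/6 .
$$

Suppose that the front vehicle is initially at rest and undisturbed, while the reference vehicle approaches at speed $v_0>0$. Then $e_0(t)=c-v_0t$, where $c>0$ is the initial excess spacing.

Take $\bar t(d)=\bar t_0+(d-\overline D)^+$. Then $R(s)\le(v_0s-\delta)^+$ for $s<\bar t_0$, and $R(s)\le v_0(\overline D+2s)$ for $s\ge\bar t_0$. It follows that

$$
M_0\le1+\frac1{\underline\kappa}\max\Big\{\frac{8v_0^3}{9\delta^2},\ \frac{6v_0(\overline D+2\bar t_0)}{\bar t_0^{\,3}}\Big\}.
$$

By Theorem 1, the spacing constraint is never violated if $c-v_0D\ge\delta$. For every delay, the spacing error is exactly zero from time $2D+2\epsilon$. The spacing is the only measured signal.

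## VI. Conclusion and Future Work

For strict-feedback plants of known order with a known bound on the exosystem order, exact error measurements suffice for regulation and for safety shortly after twice the unknown delay. For the classes $\Sigma(w,\mathcal K)$ with $n\ge2$ and $N\ge n+2$, safety can be guaranteed from a time before $2D$ exactly when (C1) and (C2) hold.

These results concern exact data and unconstrained inputs. The free response is extrapolated from arbitrarily short records, and the probe can cause a large excursion on the safe side. We prove no robustness to measurement noise. Versions with noise or input bounds are left for future work.

## Appendix

### A. Proof of Lemma 1

Write $\lambda=\alpha+\mathrm i\omega$. For $\gamma\ge\alpha$ and $\sigma=\gamma-\alpha$, direct calculation gives

$$
(g_\lambda*\mathrm e^{\gamma\,\cdot})(t)=\mathrm e^{\alpha t}\,\frac{\mathrm e^{\sigma t}-\cos\omega t-\frac\sigma\omega\sin\omega t}{\sigma^2+\omega^2}\ \ge\ \frac{\mathrm e^{\alpha t}}\omega\cdot\frac{\sigma(\omega t-\sin\omega t)}{\sigma^2+\omega^2}\ \ge0.\tag{A.1}
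$$

This proves the claim for constant $w$. In general, we build one kernel for each dyadic range of $|\lambda|$ and convolve all of them.

**Step 1: a gamma density has an almost nonnegative response.** Let $k\ge1$ be an integer, let $a>0$, and put $f(t)=a^{k+1}t^k\mathrm e^{-at}/k!$. We claim that, if $\alpha\ge0$ and $|\lambda|\ge32a$, then

$$
(g_\lambda*f)(t)\ge-\mathrm e^{-k}\,\frac{\mathrm e^{\alpha t}}\omega\qquad(t\ge0).\tag{A.2}
$$

Put $\mu=\lambda+a$, so that $|\mu|\ge32a$. If $|\mu|t\le4k$, then $at\le k/8$. Using $(k+1)!\ge((k+1)/\mathrm e)^{k+1}$, we get

$$
|(g_\lambda*f)(t)|\le\frac{\mathrm e^{\alpha t}}\omega\,\frac{(at)^{k+1}}{(k+1)!}\le\frac{\mathrm e^{\alpha t}}\omega\Big(\frac{\mathrm e}8\Big)^{k+1}.
$$

This implies (A.2), since $\mathrm e^2<8$.

Now let $|\mu|t>4k$. The Laplace transform of $a^{-k-1}\mathrm e^{at}(g_\lambda*f)(t)$ is $s^{-k-1}/((s-\mu)(s-\bar\mu))$. By residues,

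$$
a^{-k-1}\mathrm e^{at}(g_\lambda*f)(t)=\sum_{l=0}^kc_l\frac{t^{k-l}}{(k-l)!}+\frac1\omega\operatorname{Im}\frac{\mathrm e^{\mu t}}{\mu^{k+1}},
$$

where the $c_l$ are the Taylor coefficients of $1/((s-\mu)(s-\bar\mu))$ at $0$. They satisfy $c_0=|\mu|^{-2}$ and $|c_l|\le(l+1)|\mu|^{-l-2}$. Since $k!/(k-l)!\le k^l$, the sum is at least

$$
\frac{t^k}{k!\,|\mu|^2}\Big(1-\sum_{l\ge1}(l+1)4^{-l}\Big)=\frac29\,\frac{t^k}{k!\,|\mu|^2}\ge0.
$$

Therefore $(g_\lambda*f)(t)\ge-32^{-k-1}\mathrm e^{\alpha t}/\omega$, and (A.2) follows.

**Step 2: choice of parameters.** For $j\in\mathbb N$, put $\gamma_j=1+w(2^{j+1})$. By monotonicity,

$$
2^{-j-2}w(2^{j+1})\le\int_{2^{j+1}}^{2^{j+2}}w(\rho)\rho^{-2}\,\mathrm d\rho .
$$

By (C1), the tails $\Gamma_j=\sum_{l\ge j}\gamma_l2^{-l}$ are finite and tend to zero. Put $\tau_j=\Gamma_j^{-1/2}$. Then $\tau_j\to\infty$, and

$$
\sum_j\tau_j\gamma_j2^{-j}=\sum_j\frac{\Gamma_j-\Gamma_{j+1}}{\sqrt{\Gamma_j}}\le2\sqrt{\Gamma_0}.
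$$

Define

$$
a_j=2^{j-5},\qquad k_j=\lceil\tau_j\gamma_j\rceil+2j,\qquad\beta_j=(\gamma_j+4^{j+1})\mathrm e^{-k_j}.
$$

These numbers satisfy

$$
\sum_j\frac{k_j+1}{a_j}<\infty,\qquad\sum_j\beta_j\mathrm e^{\gamma_jT}<\infty\quad\text{for every }T>0.\tag{A.3}
$$

The first bound follows from the preceding estimate. For the second, once $\tau_j\ge T+1$ we have

$$
\beta_j\mathrm e^{\gamma_jT}\le(\gamma_j+4^{j+1})\mathrm e^{-\gamma_j-2j}\le5(4/\mathrm e^2)^j .
$$

**Step 3: one dyadic range.** Let $f_j$ be the density of Step 1 with parameters $k_j,a_j$, and put

$$
b_j(t)=\beta_j\mathrm e^{\gamma_jt},\qquad\psi_j=f_j+b_j .
$$

We claim that

$$
g_\lambda*\psi_j\ge0\quad\text{if }\ 2^j\le|\lambda|\le2^{j+1}\ \text{ and }\ 0\le\alpha\le w(|\lambda|).\tag{A.4}
$$

If $\omega t\le\pi$, both factors are nonnegative on $[0,t]$. Let $\omega t>\pi$. The number $\sigma=\gamma_j-\alpha$ lies in $[1,\gamma_j]$, so $(\sigma^2+\omega^2)/\sigma\le\gamma_j+4^{j+1}$. Also $\omega t-\sin\omega t\ge1$. Hence (A.1) gives $(g_\lambda*b_j)(t)\ge\mathrm e^{-k_j}\mathrm e^{\alpha t}/\omega$. Adding (A.2) proves (A.4).

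**Step 4: the infinite convolution.** Let $Z_j$ be independent random variables with densities $f_j$. Their means $(k_j+1)/a_j$ are summable, so $\sum_jZ_j$ is finite almost surely.

For a finite set $I\subset\mathbb N$, let $\pi_I$ be the law of $\sum_{j\notin I}Z_j$. Let $b_I$ be the convolution of the $b_j$ with $j\in I$, where $b_\emptyset$ is the unit mass at $0$. Define nonnegative measures on $\mathbb R^+$ by

$$
\nu=\sum_I\pi_I*b_I,\qquad\nu_j=\sum_{I\not\ni j}\pi_{I\cup\{j\}}*b_I.
$$

Each has mass at most $\prod_l(1+T\beta_l\mathrm e^{\gamma_lT})$ on $[0,T]$, which is finite by (A.3). For $j\notin I$ we have $\pi_I=f_j*\pi_{I\cup\{j\}}$. Pairing $I$ with $I\cup\{j\}$ therefore gives

$$
\nu=\psi_j*\nu_j\qquad\text{for every }j.\tag{A.5}
$$

In particular, $\nu$ has a locally bounded density.

Next, $\nu([0,t])\ge\pi_\emptyset([0,t])>0$ for every $t>0$. To see this, choose $l$ such that $\sum_{j>l}Z_j$ has mean less than $t/4$. By Markov's inequality, this sum is at most $t/2$ with probability at least $1/2$. Independently, $Z_0+\dots+Z_l\le t/2$ with positive probability.

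Set $\psi=\exp*\nu$. This function is continuous and is positive on $(0,\infty)$. If $\alpha\le1$, then $g_\lambda*\exp\ge0$ by (A.1), and so $g_\lambda*\psi\ge0$. If $1<\alpha\le w(|\lambda|)$, then (A.4) applies for some $j$, and (A.5) gives

$$
g_\lambda*\psi=(g_\lambda*\psi_j)*\exp*\nu_j\ge0 .\qquad∎
$$

### B. Proof of Lemma 2

Factor $p$ over the reals. Then $g_p$ is a convolution of real exponentials and of at most $n/2$ kernels $g_\lambda$ covered by Lemma 1. Pairing each $g_\lambda$ with one copy of $\psi$ shows that $z:=g_p*\Psi\ge0$.

The derivatives of $q_n$ of orders less than $n$ vanish at $0$, so $g_p*(p(\partial)q_n)=q_n$. Moreover,

$$
p(\partial)q_n(t)=\sum_{k=0}^np_k\frac{t^{n-k}}{(n-k)!}\le\|p\|\,\mathrm e^t .
$$

Convolving this inequality with $z\ge0$ gives

$$
q_n*\Psi\le\|p\|\,\exp*z=\|p\|\,g_p*U_0 .
$$

The claim follows from $b/\|p\|\ge\underline\kappa$. ∎

### C. Proof of Lemma 3

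We first show that $R$ is locally bounded and vanishes near $0$. If $h_0\ge0$ on $\mathbb R^+$, then $R\equiv0$. Otherwise choose $T$ with $h_0(T)<0$.

Pairs of types (a) and (b) then have $d\le d_1:=\max\{T,\overline D\}$. By (6), pairs of type (c) with bounded $s$ have bounded $d$. Since $h_0$ is continuous, $R$ is locally bounded.

For $s<\inf\bar t$, there are no pairs of type (c). The other pairs satisfy $h_0(d)\ge\delta$ and $d\le d_1$. Uniform continuity of $h_0$ on $[0,d_1+1]$ gives $h_0(d+s)\ge0$ for all small $s$, uniformly over these pairs. Thus $R=0$ near $0$.

It follows that all $M_k$ are finite. The sum (8) is locally finite, $U_0(0)=0$ and $M_0\ge1$. This gives the stated properties of $U_{\rm pr}$.

By Lemma 2,

$$
y_{\rm pr}(s)\ge\sum_{0\le k\le s}M_k\phi(s-k),
$$

and all terms are nonnegative. For $s\le2$, the term with $k=0$ is at least $R(s)$. For $s\in(k+1,k+2]$ with $k\ge1$, the $k$th term is at least $M_k\phi(1)\ge R(s)$. ∎

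### D. Proof of Lemma 4

On $[0,D]$ we have $e=e_0\in\mathcal E_N$. Hence $\hat D\ge D$ and $\hat e_0=e_0$, and the input is positive on $(0,D+\epsilon]$.

Suppose that $E(t)=0$ for some $t\in(D,2D]$. Then $e$ agrees on $[0,t]$ with an analytic function, which must be $e_0$. By (3), $y=0$ on $[0,t-D]$. Thus $bU=p(\partial)y=0$ there, a contradiction. Since $E$ is nondecreasing, $\hat D=D$, and so $\hat y=y$ on $[0,\epsilon]$.

Put $\tilde p(z)=z^np(1/z)$, so that $\tilde p(0)=1$. Integrating $p(\partial)y=bU$ a total of $n$ times gives

$$
\tilde p(J)y=bJ^nU .
$$

The true parameters therefore give zero residual in (12).

It remains to show that $Jy,\dots,J^ny,J^nU$ are linearly independent on $[0,\epsilon]$. A linear relation has the form $c(J)y=c_*J^nU$, where $c$ is a polynomial with $c(0)=0$. Applying $\tilde p(J)$ gives

$$
(bc-c_*\tilde p)(J)\,J^nU=0.
$$

A nonzero polynomial in $J$ is a power of $J$ times an invertible Volterra operator of the second kind. It is therefore injective on $C[0,\epsilon]$. Since $U\not\equiv0$, we get $bc=c_*\tilde p$. Evaluation at $0$ gives $c_*=0$, and then $c=0$. ∎

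### E. Proof of Lemma 5

Normalize $\|v\|_{L^1(0,s_1)}=1$, and define the entire function

$$
F(\lambda)=\int_0^{s_0}\mathrm e^{\lambda(s_0-s)}v(s)\,\mathrm ds .
$$

It satisfies $|F(\lambda)|\le\mathrm e^{s_0(\operatorname{Re}\lambda)^+}$. It is not identically zero, and it tends to zero along the negative real axis, so it is not constant. By Liouville's theorem and the maximum principle, $|F|>1$ somewhere on every sufficiently large circle centered at $0$.

**Step 1: positivity bounds $F$.** Let $\lambda=\alpha+\mathrm i\omega$ with $0\le\alpha\le w(|\lambda|)$ and $\omega\ge2\pi/(s_1-s_0)$. Choose $\tau\in[0,2\pi/\omega)$ with $\mathrm e^{\mathrm i\omega\tau}F(\lambda)=-\mathrm i|F(\lambda)|$. Then

$$
\begin{aligned}
0&\le\omega\,\mathrm e^{-\alpha\tau}(g_\lambda*v)(s_0+\tau)\\
&=\operatorname{Im}\Big[\mathrm e^{\mathrm i\omega\tau}\Big(F(\lambda)+\int_{s_0}^{s_0+\tau}\mathrm e^{\lambda(s_0-s)}v(s)\,\mathrm ds\Big)\Big]\le-|F(\lambda)|+1.
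\end{aligned}
$$

Thus $|F(\lambda)|\le1$. The same bound holds at $\bar\lambda$, since $v$ is real.

Put $\theta(\rho)=\min\{w(\rho)/\rho,\,1/2\}$. If $\pi/2-\theta(\rho)\le|\varphi|\le\pi/2$, then $0\le\rho\cos\varphi\le w(\rho)$ and $\rho|\sin\varphi|\ge\rho/2$. Together with the bound $|F|\le1$ in the left half-plane, this gives, for large $\rho$,

$$
|F(\rho\mathrm e^{\mathrm i\varphi})|\le1\qquad\text{whenever }\ \pi/2-\theta(\rho)\le|\varphi|\le\pi.\tag{E.1}
$$

**Step 2: Carleman's inequality.** Let $\Phi(u)=0$ for $u\le0$ and $\Phi(u)=\int_0^u\mathrm e^{-1/s}\,\mathrm ds$ for $u>0$. This function is smooth, convex and nondecreasing, and $0<\Phi(u)\le u$ for $u>0$. The function $\Phi(\log|F|)$, taken as zero at the zeros of $F$, is smooth and subharmonic in $\mathbb C$. So is its square.

Define

$$
z(x,\varphi)=\Phi\big(\log|F(\mathrm e^{x+\mathrm i\varphi})|\big),\qquad H(x)=\Big(\int_{-\pi}^\pi z^2\,\mathrm d\varphi\Big)^{1/2}.
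$$

For large $x$ we have $0<H(x)\le\sqrt{2\pi}\,s_0\mathrm e^x$. Also $H'\ge0$, because circular means of subharmonic functions are nondecreasing.

Differentiate $H^2$ twice. The Cauchy–Schwarz inequality gives $(H')^2\le\int z_x^2\,\mathrm d\varphi$, and $z_{xx}+z_{\varphi\varphi}\ge0$. Hence

$$
HH''\ge\int zz_{xx}\,\mathrm d\varphi\ge-\int zz_{\varphi\varphi}\,\mathrm d\varphi=\int z_\varphi^2\,\mathrm d\varphi .
$$

By (E.1), $z(x,\cdot)$ vanishes outside an interval of length $\pi-2\theta(\mathrm e^x)$. Wirtinger's inequality then gives, for large $x$,

$$
H''\ge\Big(1-\frac{2\theta(\mathrm e^x)}\pi\Big)^{-2}H\ge\big(1+\theta(\mathrm e^x)\big)H.\tag{E.2}
$$

**Step 3: integration.** Put $W=\mathrm e^{-x}(H+H')$. For large $x$ it is positive, and (E.2) gives

$$
W'\ge\theta(\mathrm e^x)\,\mathrm e^{-x}H\ge0.\tag{E.3}
$$

Hence $W$ has a limit $W_\infty\in(0,\infty]$. Since $(\mathrm e^xH)'=\mathrm e^{2x}W$, l'Hôpital's rule gives $\mathrm e^{-x}H\to W_\infty/2$. The function $\mathrm e^{-x}H$ is bounded, so $W_\infty<\infty$.

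Integrating (E.3) now gives $\int^\infty\theta(\mathrm e^x)\,\mathrm dx<\infty$, that is,

$$
\int_1^\infty\frac{\min\{w(\rho),\rho/2\}}{\rho^2}\,\mathrm d\rho<\infty .
$$

If $w(\rho_0)\ge\rho_0/2$ for some $\rho_0\ge1$, monotonicity shows that the tail of this integral from $\rho_0$ is at least $1/2$. The tails tend to zero, so $w(\rho)<\rho/2$ for all large $\rho$. This proves (C1). ∎

## References

[1] Z. Zhao, J. Wang and W. Lan, "Data-driven safe output regulation of strict-feedback linear systems with input delay," arXiv:2601.14089, 2026.

[2] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[3] A. Bisoffi, W. Liu, Z. Hu and C. De Persis, "Output regulation via input-output data," arXiv:2605.22562, 2026.

[4] A. Manitius and A. Olbrot, "Finite spectrum assignment problem for systems with delays," *IEEE Trans. Autom. Control*, vol. 24, 1979.

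[5] M. Krstic, *Delay Compensation for Nonlinear, Adaptive, and PDE Systems*. Birkhäuser, 2009.

[6] D. Bresch-Pietri and M. Krstic, "Delay-adaptive predictor feedback for systems with unknown long actuator delay," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[7] N. T. Dinh, B. H. Nguyen, A. Peregudin and E. Dogadin, "Robust data-driven output feedback for systems with unknown input delays," arXiv:2611.00841, 2026.

[8] A. D. Ames, X. Xu, J. W. Grizzle and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[9] M. Krstic and M. Bement, "Nonovershooting control of strict-feedback nonlinear systems," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[10] T. G. Molnar, A. K. Kiss, A. D. Ames and G. Orosz, "Safety-critical control with input delay in dynamic environment," arXiv:2112.08445, 2021.

[11] Z. Zhao and J. Wang, "Safe delay-adaptive control of strict-feedback nonlinear systems with application in vehicle platooning," arXiv:2409.19202, 2024.

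[12] Y. Kim, E. Daş, J. Kim, A. D. Ames, J. W. Burdick and C. Sloth, "Minimizing conservatism in safety-critical control for input-delayed systems via adaptive delay estimation," arXiv:2411.17277, 2024.

[13] Y. Jiang and J. Wang, "Output-positive adaptive control of parabolic PDE-ODE cascades," arXiv:2602.04656, 2026.

[14] V. Saligrama, "When can safe controllers adapt? Information before commitment," arXiv:2607.16895, 2026.

[15] F. Ollivier, S. Moutaouakil and B. Sadik, "Une méthode d'identification pour un système linéaire à retards," *C. R. Acad. Sci. Paris, Ser. I*, vol. 344, 2007.

[16] L. Belkoura, J.-P. Richard and M. Fliess, "Parameters estimation of systems with delayed and structured entries," *Automatica*, vol. 45, 2009.

[17] I. Karafyllis, M. Kontorinaki and M. Krstic, "Adaptive control by regulation-triggered batch least squares," *IEEE Trans. Autom. Control*, vol. 65, 2020.

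[18] H. Taghavian, R. Drummond and M. Johansson, "Logarithmically completely monotonic rational functions," arXiv:2302.08773, 2023.

[19] A. E. Ingham, "A note on Fourier transforms," *J. London Math. Soc.*, vol. 9, 1934.

[20] J. Chazarain, "Problèmes de Cauchy abstraits et applications à quelques problèmes mixtes," *J. Funct. Anal.*, vol. 7, 1971.

[21] R. Beals, "On the abstract Cauchy problem," *J. Funct. Anal.*, vol. 10, 1972.

[22] T. Carleman, "Sur une inégalité différentielle dans la théorie des fonctions analytiques," *C. R. Acad. Sci. Paris*, vol. 196, 1933.
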